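\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\widetilde O}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\begin{document}

\title{Permanent Phase Binding in Sparsely Coded Oscillator Neural Networks: a Transition near $\sqrt N$ Stored Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an oscillator neural network can recall several memories at once and keep the relative phases that bind them. We consider the noiseless synchronous model of Aoyagi and Nomura, with $N$ neurons and $P$ Hebbian patterns of small fixed activity. A fixed number of the patterns are active. We prove that the answer changes at $P=N^{1/2+o(1)}$. For $P\le\sqrt N/(\ln N)^C$, the relative phases follow the gradient of a Gaussian random field on the time scale $\sqrt N$ and never return to their initial values. For $\sqrt N(\ln N)^C\le P=o(N)$, with high probability every choice of relative phases is kept for all time, with an error that tends to zero. At a small fixed load $\alpha=P/N$ the error is at most $\alpha^{1/2-o(1)}$, even if the synapses are changed by an arbitrary Hermitian matrix of norm at most $\alpha^2$. Storing more unrelated memories therefore stops the drift along a continuous attractor. The reason is that crosstalk makes the neurons dissipate energy when they cross their firing threshold.
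\end{abstract}

\section{Introduction}

A neural system that represents several objects at once must also represent which features belong to which object. Temporal coding offers a solution to this {\it binding problem}: ensembles that belong together carry a common phase \cite{malsburg,gray}. The separation of superposed patterns by their timing has been demonstrated in several models of associative memory \cite{wang,ritz}.

Aoyagi and Nomura introduced a particularly simple model in which a neuron is either silent or fires with a continuous phase \cite{aoyagi,nomura}. They studied the recall of one sparse pattern at a time by statistical neurodynamics. At the end of \cite{nomura} they proposed that ensembles with different phases might operate independently in such a network, and that this might solve the binding problem. Frady and Sommer later gave an energy function and a spiking implementation for this type of network. They also observed that superpositions of patterns are stable at low load when the threshold is constant \cite{frady}.

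However, binding needs more than the survival of the patterns. Their relative phases must survive too, and these are neutral directions of the mean-field dynamics. The superposed states form a torus, that is, a {\it continuous attractor}. Such attractors are fragile. Quenched disorder usually makes the state drift to one of a few preferred positions, which is known as the fine-tuning problem \cite{tsodyks,renart,sagodi}. Proposed remedies add a mechanism, such as homeostasis \cite{renart}, gating \cite{can} or bistable elements \cite{koulakov,goldman}. Crosstalk from other memories has been studied as a source of disorder, which roughens the landscape and hinders thermal diffusion \cite{monasson}. The energy barriers that give rigorous stability of a single pattern \cite{newman} are not available along the torus.

In this paper, we show that the original model needs no added mechanism, provided that it stores {\it enough} patterns. For small fixed activity and small load, the relative phases are kept for all time when the number of patterns exceeds $\sqrt N$ by a power of $\ln N$. They drift away when it falls short of $\sqrt N$ by such a power. To our knowledge, this transition has not been predicted, and crosstalk has not previously been proved to stop the drift along a continuous attractor.

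The heuristic reason is as follows. When a neuron starts to fire, it shifts the phases of the other neurons slightly, and their response returns to it as a field of order $P/N$. This is the reaction term of self-consistent signal-to-noise analysis \cite{shiino}. Together with the jump at the threshold it produces hysteresis, which plays the part of the bistability built into \cite{koulakov,goldman}. To change a relative phase by $u$, about $Nu$ neurons must cross the threshold, at a total cost of order $Pu$. The random landscape on the torus supplies an energy of order $\sqrt N$ only. The main difficulty in a proof is that many neurons cross at once, and their effects might cancel at some time along an infinite trajectory.

In the next section, we define the model and state the results. In Sec.~\ref{analysis}, we reduce the dynamics to a slow motion near the torus. We then treat the heavily loaded network in Sec.~\ref{heavy} and the lightly loaded network in Sec.~\ref{light}.

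\section{Oscillator Networks with Several Active Patterns}

\subsection{Model}

The pattern components $\xi_i^\mu$ ($i\le N$, $\mu\le P$) are independent. Each is $0$ with probability $1-a$ and is otherwise uniform on the unit circle. The load is $\alpha=P/N$. For a threshold $H\in(0,1)$, put $F(h)=h/|h|$ if $|h|\ge H$ and $F(h)=0$ otherwise. The dynamics and the Hebb rule are
\begin{equation}
W_i(t+1)=F(h_i(t)),\quad h(t)=(J+R)W(t),\quad
J_{ij}=\frac{1-\delta_{ij}}{aN}\sum_{\mu=1}^P\xi_i^\mu\overline{\xi_j^\mu}.
\end{equation}
The model of \cite{nomura} is the case $R=0$. We allow any Hermitian matrix $R$ with operator norm $\|R\|\le\alpha^2$, and it may depend on the patterns.

Let $\Xi$ be the $N\times P$ matrix with rows $x_i=(\xi_i^1,\dots,\xi_i^P)$, and write $x\cdot M=\sum_\mu x_\mu M_\mu$. The overlaps and the local fields satisfy
\begin{equation}
M(t)=\frac{\Xi^*W(t)}{aN},\qquad h(t)=\Xi M(t)-DW(t)+RW(t),
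\label{field}
\end{equation}
where $D$ is diagonal and $D_{ii}=|x_i|^2/aN\le\alpha/a$.

\subsection{Phase Labels}

Fix $K\ge2$ and choose $K$ patterns, which we number $1,\dots,K$. We split vectors in $\mathbb C^P$ as $M=(M_\parallel,M_\perp)$, where $M_\parallel$ consists of the first $K$ components. With $\eta=\min(H,1-H)/(10K)$, put
\[
\Omega=\bigl\{M:\ \bigl||M_k|-1\bigr|\le\eta\ \ (k\le K),\quad |M_\perp|\le\alpha^{1/3}\bigr\}.
\]
The {\it labels} of $M\in\Omega$ are $\varphi_k=\arg M_k$, $k\le K$. A common rotation is a symmetry of the network, so we compare labels by
\[
\dist(\varphi,\varphi')=\max_{k,l\le K}\bigl|(\varphi_k-\varphi_l)-(\varphi'_k-\varphi'_l)\bigr|,
\]
with differences measured on the circle.

A {\it cue} is any $W(0)$ with $|W_i(0)|\le1$ and $M(0)\in\Omega$. The basic example is the superposition $W_i(0)=F(\sum_{k\le K}e^{\ii\chi_k}\xi_i^k)$. By Lemmas \ref{single} and \ref{uniform} below, with high probability it is a cue for every $\chi$, and its labels are within $\alpha^{1/2-o(1)}$ of $\chi$.

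The torus of superposed states consists of the points
\[
M^\varphi=m_*(e^{\ii\varphi_1},\dots,e^{\ii\varphi_K},0,\dots,0),
\]
where $m_*\in[1-2Ka,1]$ is the mean-field amplitude defined after Lemma \ref{single}. Finally, put $\psi(h)=\max(|h|-H,0)$ and $L=\ln(1/\alpha)$.

\subsection{Main Results}

For every $H\in(0,1)$ and $K\ge2$ there is $a_0>0$ such that the following two theorems hold for each fixed $a\in(0,a_0]$. The positive constants $\alpha_0$ and $C$ depend only on $a$, $H$ and $K$.

\begin{theorem}\label{main}
Let $\sqrt N\le P\le\alpha_0N$. With probability $1-O(1/N)$, the following holds simultaneously for every choice of $K$ patterns, every cue and every Hermitian $R$ with $\|R\|\le\alpha^2$. We have $M(t)\in\Omega$ for all $t$, and $|M(t)-M^{\varphi(t)}|\le CL^C\sqrt\alpha$ for $t\ge CL$. Moreover,
\begin{equation}
\sup_{t\ge0}\ \dist(\varphi(t),\varphi(0))\le CL^C\left(\sqrt{\frac PN}+\frac{\sqrt N}{P}\right).
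\label{bound}
\end{equation}
\end{theorem}

\begin{theorem}\label{drift}
Let $K\le P\le\sqrt N/(\ln N)^C$ and $R=0$. Take cues for the first $K$ patterns whose labels converge in probability to a fixed $\chi$. Let $V$ be the centered Gaussian field on the torus with covariance
\[
\E V(\varphi)V(\varphi')=a^{-2}\,\mathrm{Cov}\bigl(\psi(x_1\cdot M^\varphi),\psi(x_1\cdot M^{\varphi'})\bigr).
\]
Then $V$ has a continuously differentiable version. The linearly interpolated paths $\tau\mapsto\varphi(\tau\sqrt N)$ are tight, and every limit in law is a solution of
\begin{equation}
\frac{d\varphi}{d\tau}=m_*^{-2}\nabla V(\varphi),\qquad\varphi(0)=\chi.
\label{ode}
\end{equation}
The labels never return, in the sense that
\begin{equation}
\lim_{\epsilon\to0}\ \liminf_{N\to\infty}\ \Pr\Bigl[\inf_{t\ge\sqrt N}\dist(\varphi(t),\chi)>\epsilon\Bigr]=1.
\label{noreturn}
\end{equation}
\end{theorem}

Thus, for $P=\lfloor N^\gamma\rfloor$, the labels are kept if $1/2<\gamma<1$ and are not kept if $0<\gamma<1/2$. At $\gamma=2/3$ they are kept with precision $N^{-1/6+o(1)}$.

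Any grouping of the $K$ patterns into objects can be encoded by giving each object its own multiple of $2\pi/K$. The grouping can be read at all later times as soon as the right side of Eq.~(\ref{bound}) is less than $\pi/K$. This includes every sufficiently small fixed $\alpha$, for large $N$. In that case the allowed size of $R$ does not decrease with $N$, and $R$ may couple the active patterns to one another directly.

\section{Theoretical Analysis}
\label{analysis}

In this section $K\le P\le\alpha_0N$. Constants $c,C$ depend on $a,H,K$, while $C_0$ depends only on $H,K$. They may change from line to line. We write $X\lesssim Y$ or $X=\tO(Y)$ for $|X|\le CL^CY$. We take $N$ large and $\alpha_0$ small, so that a quantity $\tO(\alpha^p)$ with $p>0$ is smaller than each of the finitely many constants and powers of $1/L$ with which it is compared.

``With high probability'' (whp) means with probability $1-O(N^{-K-1})$. Since $PL\ge\ln N$, a failure probability $e^{-(K+1)PL}$ is small enough. We denote the Euclidean norm by $|\cdot|$ and the $\ell^1$ norm by $|\cdot|_1$. The matrix $\Xi_I$ consists of the rows with $i\in I$. We use standard tail inequalities and the bound $(1+2/\delta)^d$ for a $\delta$-net of the unit ball of $\mathbb R^d$ \cite{vershynin}.

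Two properties of $F$ are used repeatedly. First,
\begin{equation}
|F(h)-F(h')|\le|h-h'|/H\quad\text{if } |F(h)|=|F(h')|.
\label{lip}
\end{equation}
In the remaining case, which we call a {\it switch}, we have $|F(h)-F(h')|=1$ and $\bigl||h|-H\bigr|\le|h-h'|$. Second,
\begin{equation}
\psi(h)=\max_{|w|\le1}\bigl(\re\bar wh-H|w|\bigr),
\label{dual}
\end{equation}
and the maximum is attained at $w=F(h)$. Hence $\psi$ is convex and $F$ is a subgradient of it.

\subsection{Signal and Noise}

Let $x$ be a generic row. Hoeffding's inequality gives $\Pr[|x\cdot u|>r|u|]\le4e^{-r^2/4}$ for every $u$. For $M\in\Omega$, define
\[
\sigma=x_\parallel\cdot M_\parallel,\qquad\hat\sigma=\sigma/|\sigma|,\qquad
\tilde x=\overline{\hat\sigma}\,x_\perp,\qquad z=\tilde x\cdot M_\perp,
\]
with $\hat\sigma=1$ if $\sigma=0$. Then $x\cdot M=\hat\sigma(|\sigma|+z)$. By rotational symmetry, $\tilde x$ is independent of $x_\parallel$ and has the law of $x_\perp$. Since $|M_\perp|\le\alpha^{1/3}$, we have $\Pr[|z|>\eta]\le\alpha^{10}$. The mean-field map is
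\[
g(M)=a^{-1}\E[\bar xF(x\cdot M)].
\]

\begin{lemma}\label{single}
If $a_0$ is small enough, the following hold for $M,M'\in\Omega$ and $r=|M-M'|$.
\begin{itemize}
\item[(a)] For fixed $\zeta\in\mathbb C$ with $|\zeta|\le\eta$ and all $w>0$, the probability that $\bigl||\sigma|+\zeta\bigr|$ lies within $w$ of $H$ is at most $C_0w$. This also holds conditionally on the support of $x_\parallel$.
\item[(b)] Each $g_\mu(M)$ is a real multiple of $M_\mu$, with a factor that depends only on the moduli of the components of $M$. For $k\le K$, we have $1-2Ka-C|M_\perp|\le e^{-\ii\varphi_k}g_k(M)\le1$.
\item[(c)] For every unit vector $u$, $\E\bigl[(1+|x\cdot u|)\,|F(x\cdot M)-F(x\cdot M')|\bigr]\le C(r+\alpha)$.
\item[(d)] If $M$ and $M'$ have the same labels, then $|g(M)-g(M')|\le r/4+\alpha$. The last term is absent if $M_\perp=M'_\perp=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n$ be the number of nonzero components of $x_\parallel$.

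(a) We may assume $w\le\eta$. The event then requires $|\sigma|\in[H-2\eta,H+2\eta]$, which is impossible for $n\le1$. For $n\ge2$, regard $|\sigma|$ as a function of the $n$ phases. At a critical point with $\sigma\ne0$ all terms of $\sigma$ are collinear, so $|\sigma|$ is within $K\eta$ of an integer. Hence $[H-3\eta,H+3\eta]$ contains no critical value. By compactness and the implicit function theorem, $|\sigma|$ has density at most $C_0$ on the smaller interval, uniformly in $M$. On that interval the derivative of $\rho\mapsto|\rho+\zeta|$ is at least $1/2$.

(b) The first assertion follows from the invariance of the law of $x$ under rotation of each component and under complex conjugation. Given $x_k\ne0$, we have $n=1$ with probability at least $1-Ka$. In that case $|F(x\cdot M)-x_ke^{\ii\varphi_k}|\le C_0|z|$. This gives the second assertion.

(c) Put $e=M-M'$. By the Cauchy--Schwarz inequality, the event that $|x_\perp\cdot M_\perp|$ or $|x_\perp\cdot M'_\perp|$ exceeds $\eta$ contributes $O(\alpha^5)$. We discard it. Now
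\[
|x\cdot e|\le w:=\sqrt K\,r+|\tilde x\cdot e_\perp|,\qquad|x\cdot u|\le\sqrt K+|\tilde x\cdot u_\perp|.
\]
By Eq.~(\ref{lip}) and (a), the conditional mean of $|F(x\cdot M)-F(x\cdot M')|$ given $\tilde x$ is at most $C_0w$. Averaging over $\tilde x$ bounds the remaining expectation by $C_0r$, also conditionally on the support of $x_\parallel$.

(d) We must bound $a^{-1}\E\bigl[|x\cdot u|\,|F(x\cdot M)-F(x\cdot M')|\bigr]$. The discarded event contributes at most $\alpha$, and it is empty if $M_\perp=M'_\perp=0$. The case $n=0$ contributes nothing. The case $n\ge2$ has probability at most $K^2a^2$, so it contributes at most $C_0ar$.

If only $x_k$ is nonzero, put $\omega=x_ke^{\ii\varphi_k}$. Then $F(x\cdot M)/\omega$ is the direction of $1+\bar\omega\,x_\perp\cdot M_\perp/|M_k|$. The two values of $F$ therefore differ by at most $C_0(|x_\perp\cdot e_\perp|+r|x_\perp\cdot M_\perp|)$, which has $L^2$ norm at most $C_0\sqrt a\,r$. Since $\Pr[n=1]\le Ka$, this case contributes at most $C_0\sqrt a\,r$. We choose $a_0$ so that the total coefficient of $r$ is at most $1/4$ and $2Ka_0\le\eta/4$.
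\end{proof}

By (b) and (d), $g$ is a contraction of $\{M\in\Omega:M_\perp=0,\ \varphi=0\}$ into itself. By symmetry, the first $K$ components of its fixed point are equal. Their common value defines $m_*$, and $g(M^\varphi)=M^\varphi$ for all $\varphi$.

\subsection{Uniform Estimates}

Since we follow the network for infinite time, we need estimates that hold for all states at once. We call $h\in\mathbb C^N$ a {\it field of} $M$ if
\[
h=\Xi M+d+d',\qquad\max_i|d_i|\le\alpha/a,\qquad|d'|\le\alpha^2\sqrt N.
\]
Then $|h_i-x_i\cdot M|\le C\alpha$ for all but $P$ indices. Put $G(h)=\Xi^*F(h)/aN$. By Eq.~(\ref{field}), $h(t)$ is a field of $M(t)$, and $M(t+1)=G(h(t))$. The increment bound in the next lemma is of a type familiar from nonsmooth regression \cite{he}.

\begin{lemma}\label{uniform}
The following hold whp.
\begin{itemize}
\item[(a)] $\|\Xi\|\le C\sqrt N$, and $\|\Xi_I\|^2\le CL(P+|I|)$ for all $I$. For every $e\in\mathbb C^P$, we have $|x_i\cdot e|\le C\sqrt L\,|e|$ for all but $P$ indices.
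\item[(b)] For $M\in\Omega$ and $w\ge\alpha$, the number of $i$ with $\bigl||x_i\cdot M|-H\bigr|\le w$ is $\tO(Nw)$.
\item[(c)] Let $h,h'$ be fields of $M,M'\in\Omega$, and let $r=|M-M'|$. The number of switches between $h$ and $h'$ is $\tO(N(r+\alpha))$. Moreover,
\begin{gather}
|G(h)-g(M)|\lesssim\sqrt\alpha,\label{one}\\
|G(h)-g(M)-G(h')+g(M')|\lesssim\sqrt{\alpha r}+\alpha.\label{two}
\end{gather}
\end{itemize}
\end{lemma}

\begin{proof}
(a) For a unit vector $u$, the sum $\sum_{i\in I}|x_i\cdot u|^2$ exceeds $C(|I|+\lambda)$ with probability at most $e^{-\lambda}$. A union bound over a $1/2$-net of vectors $u$ bounds $\|\Xi\|$. A further union bound, using $\ln\binom Ns\le2L\max(s,P)$, bounds all $\|\Xi_I\|$. The last assertion follows by taking for $I$ the $P$ indices with the largest $|x_i\cdot e|$.

(b) Take an $\alpha^2$-net of $\Omega$ with $e^{O(PL)}$ points. For a net point, the count is binomial, with mean $O(Nw)$ by Lemma \ref{single}(a). Chernoff's bound makes it $O(Nw+PL)$ for all net points and all dyadic $w$. Part (a) extends this to all $M$.

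(c) By (a), all but $3P$ of the switching indices satisfy $\bigl||x_i\cdot M|-H\bigr|\lesssim r+\alpha$. Hence (b) bounds the size of the set $I$ of switches. By Eq.~(\ref{lip}),
\begin{equation}
|G(h)-G(h')|\le\frac{\|\Xi\|\,|h-h'|/H+\|\Xi_I\|\sqrt{|I|}}{aN}\lesssim r+\alpha.
\label{crude}
\end{equation}
The same bound holds for $g$ by Lemma \ref{single}(c). It therefore suffices to prove Eqs.~(\ref{one}) and (\ref{two}) for net points, with $h=\Xi M$ and $h'=\Xi M'$.

For a unit vector $u$, let $Y=\re\bigl[\overline{x\cdot u}\,(F(x\cdot M)-F(x\cdot M'))\bigr]$. Split the expectation according to whether $|x\cdot u|\le C\sqrt L$. Lemma \ref{single}(c) and the tail bound for $x\cdot u$ give
\[
\E|Y|^j\le j!\,(C\sqrt L)^j(r+\alpha)\qquad(j\ge2).
\]
By Bernstein's inequality, the average of $N$ copies of $Y$ is within $\tO(\sqrt{\alpha r}+\alpha)$ of its mean, except with probability $e^{-C'PL}$. Here $C'$ may be taken as large as we wish. A union bound over pairs of net points and a $1/2$-net of vectors $u$ proves Eq.~(\ref{two}). Omitting $F(x\cdot M')$ and replacing $r+\alpha$ by $1$ proves Eq.~(\ref{one}).
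\end{proof}

Deterministic estimates below are understood on this event. Equation (\ref{two}) and Lemma \ref{single}(d) give
\begin{equation}
|G(h)-G(h')|\le\tfrac13|M-M'|+\tO(\alpha)\quad\text{if $M,M'$ have the same labels.}
\label{contract}
\end{equation}

\subsection{Equilibrium State}

We next let the overlaps with the inactive patterns relax while $M_\parallel$ is held fixed. As in the cavity method, we also allow a set $I$ of neurons to be removed. Define
\[
U^I(M)=\frac1{aN}\sum_{i\notin I}\psi(x_i\cdot M)-\frac{|M|^2}2,\qquad U=U^\emptyset.
\]
Fix an $\alpha^2$-net $\Net$ of $\{m\in\mathbb C^K:(m,0)\in\Omega\}$ with at most $\alpha^{-5K}$ points. For $m\in\Net$, let $Z^I(m)$ be the lexicographically first maximizer of $U^I(m,\cdot)$ on the ball $B=\{|Z|\le\alpha^{1/3}\}$. It is a function of the pairs $(x_{i\parallel}\cdot m,\,x_{i\perp})$ with $i\notin I$.

\begin{lemma}\label{center}
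Let $h$ be a field of $M\in\Omega$, and let $m\in\Net$ satisfy $|m-M_\parallel|\le\alpha^2$. Then, for all $I$,
\[
|M-(m,Z^I(m))|\lesssim|G(h)_\perp-M_\perp|+(P+|I|)/N.
\]
In particular, $|Z^\emptyset(m)|\lesssim\sqrt\alpha$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{crude}) we may assume $M_\parallel=m$. Put $\hat Z=Z^I(m)$, $\hat h=\Xi(m,\hat Z)$ and $\gamma=(aN)^{-1}\sum_{i\notin I}\bar x_{i\perp}F(\hat h_i)$. Up to a constant, $\re\langle\gamma,Z\rangle-|Z|^2/2$ lies below $U^I(m,Z)$ and touches it at $\hat Z$. So $\hat Z$ maximizes this function on $B$, which means that $\hat Z$ is the projection of $\gamma$ on $B$. Hence
\[
|\hat Z-M_\perp|\le|\gamma-M_\perp|\le\frac{\|\Xi_I\|\sqrt{|I|}}{aN}+|G(\hat h)-G(h)|+|G(h)_\perp-M_\perp|.
\]
Now apply Eq.~(\ref{contract}). For the last assertion, take $M=(m,0)$ and use Eq.~(\ref{one}).
\end{proof}

The labels are driven by the {\it torque}
\[
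T_k(M;h)=\im\bigl(e^{-\ii\varphi_k}G_k(h)\bigr),\qquad k\le K.
\]
We write $T(M)$ when $h=\Xi M$. By Lemma \ref{single}(b), $G(h)$ may be replaced by $G(h)-g(M)$ in this definition. Thus, with $r=|M-M'|$,
\begin{equation}
|T(M;h)|\lesssim\sqrt\alpha,\qquad|T(M;h)-T(M';h')|\lesssim\sqrt{\alpha r}+\alpha.
\label{tcont}
\end{equation}
A reflection symmetry gives a better bound in the equilibrium state. Put $\beta=\alpha+N^{-1/2}$.

\begin{lemma}\label{torque}
Whp, for all $m\in\Net$,
\[
|T(m,0)|\lesssim\beta,\qquad|T(m,Z^\emptyset(m))-T(m,0)|\lesssim\alpha+\alpha^{1/4}N^{-1/2}.
\]
\end{lemma}

\begin{proof}
We may replace $N^{-1/2}$ by $\sqrt{\ln N/N}$ in both bounds. Indeed, $\ln N\le4L$ if $P\le N^{3/4}$, and otherwise $\sqrt{\ln N/N}\le\alpha$. The first bound is then Hoeffding's inequality.

Fix $m$ and $k$. Define $\sigma_i,\hat\sigma_i,\tilde x_i,z_i$ for the point $(m,\hat Z)$, where $\hat Z=Z^\emptyset(m)$. Define $f_i$ and real numbers $p_i,q_i$ by
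\[
f_i=F(|\sigma_i|+z_i)-F(|\sigma_i|),\qquad p_i+\ii q_i=\overline{\hat\sigma_i}\,\xi_i^ke^{\ii\varphi_k}.
\]
Then
\begin{equation}
aN\bigl(T_k(m,\hat Z)-T_k(m,0)\bigr)=\sum_ip_i\im f_i-\sum_iq_i\re f_i.
\label{split}
\end{equation}
The set $I$ of switches between $\Xi(m,\hat Z)$ and $\Xi(m,0)$ has size $\tO(N\sqrt\alpha)$, and $\sum|z_i|^2\lesssim P$. Hence $\sum|f_i|^2\lesssim N\sqrt\alpha$.

Reflect all the numbers $\xi_i^le^{\ii\varphi_l}$, $l\le K$, in the line through $0$ and $\hat\sigma_i$. This preserves the law of row $i$. To see this, note that for a given nonempty support, $\hat\sigma_i$ is uniform and independent of the phases measured relative to it, and the law of these relative phases is invariant under a common change of sign. The reflection fixes $\sigma_i$ and reverses $q_i$.

Consequently, given all the pairs $(\sigma_i,x_{i\perp})$, the $q_i$ are independent and centered, while the $f_i$ are fixed. By Hoeffding's inequality, the last sum in Eq.~(\ref{split}) is $\tO(\alpha^{1/4}\sqrt{N\ln N})$ whp.

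Put $w_i=|F(\sigma_i)|/\max(|\sigma_i|,H)$. The difference $\im f_i-w_i\im z_i$ is $O(|z_i|^2)$ outside $I$ and $O(|z_i|)$ on $I$. The sum of its absolute values is therefore at most $\tO(P)+C\sqrt{|I|}\,\|\Xi_I\|\,|\hat Z|\lesssim P$. Finally,
\[
\Bigl|\sum_ip_iw_i\im z_i\Bigr|\le\Bigl|\sum_ip_iw_i\tilde x_i\Bigr|\,|\hat Z|\lesssim\sqrt{NP}\sqrt\alpha=P.
\]
Here we used Hoeffding's inequality and a net, the $\tilde x_i$ being independent of the bounded weights $p_iw_i$. With large constants, all failure probabilities allow a union bound over $\Net$.
\end{proof}

\subsection{Non-equilibrium State}

\begin{lemma}\label{slow}
Whp the following hold for all cues and all $R$. For every $t$, $M(t)\in\Omega$ and $|\varphi(t+1)-\varphi(t)|\lesssim\sqrt\alpha$. There is $t_0\le CL$ such that, for $t\ge t_0$,
\begin{gather}
|M(t)-M^{\varphi(t)}|\lesssim\sqrt\alpha,\qquad|M(t+1)-M(t)|\lesssim\beta,\label{near}\\
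|T(M(t);h(t))-T(M_\parallel(t),0)|\lesssim\sqrt{\alpha\beta}+\alpha^{1/4}N^{-1/2}.\label{force}
\end{gather}
\end{lemma}

\begin{proof}
If $M(t)\in\Omega$, then $M(t+1)=g(M(t))+e_t$ with $|e_t|\lesssim\sqrt\alpha$. Lemma \ref{single}(b) controls the first $K$ moduli. Lemma \ref{single}(d), applied to $M(t)$ and $(M_\parallel(t),0)$, gives $|M_\perp(t+1)|\le|M_\perp(t)|/4+\tO(\sqrt\alpha)$. So $M(t+1)\in\Omega$. The labels move by
\begin{equation}
\varphi_k(t+1)-\varphi_k(t)=\arcsin\frac{T_k(M(t);h(t))}{|M_k(t+1)|}=\tO(\sqrt\alpha).
\label{step}
\end{equation}

Let $\Pi M=(|M_1|,\dots,|M_K|,M_\perp)$. This map is $1$-Lipschitz, and $\Pi g=g\Pi$ on $\Omega$. The quantity $|M(t)-M^{\varphi(t)}|=|\Pi M(t)-M^0|$ thus shrinks by a factor $4$ at each step, up to an error $\tO(\sqrt\alpha)$. This proves the first bound in Eq.~(\ref{near}).

Put $\delta_t=|\Pi M(t+1)-\Pi M(t)|$ and $r_t=|M(t+1)-M(t)|$. By Lemma \ref{center}, $M(t)$ is within $\tO(\delta_t+\alpha)$ of a point $(m,Z^\emptyset(m))$ with $|m-M_\parallel(t)|\le\alpha^2$. Lemma \ref{torque} and Eq.~(\ref{tcont}) then give
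\begin{equation}
|T(M(t);h(t))-T(M_\parallel(t),0)|\lesssim\sqrt{\alpha\delta_t}+\alpha+\alpha^{1/4}N^{-1/2}
\label{force2}
\end{equation}
and $|T(M_\parallel(t),0)|\lesssim\beta$. Hence $r_t\lesssim\delta_t+\beta$.

By Eq.~(\ref{two}), $|e_{t+1}-e_t|\lesssim\sqrt{\alpha r_t}+\alpha$. For small $e$, the map $M\mapsto\Pi(M+e)-\Pi M$ is $C|e|$-Lipschitz on $\Omega$. Together with Lemma \ref{single}(c) and (d), these facts give
\[
\delta_{t+1}\le\delta_t/4+\tO(\sqrt{\alpha r_t}+\alpha)\le\delta_t/2+\tO(\beta).
\]
After $CL$ steps, $\delta_t$ and $r_t$ are $\tO(\beta)$. Equation (\ref{force}) now follows from Eq.~(\ref{force2}).
\end{proof}

\subsection{Energy}

We use the usual two-step Lyapunov function of synchronous dynamics \cite{marcus}, with the sign chosen so that it increases:
\[
\En(t)=\re\langle W(t+1),(J+R)W(t)\rangle-H|W(t+1)|_1-H|W(t)|_1.
\]
For $t\ge2$, let $I_t$ be the set of switches between $h(t-2)$ and $h(t)$. Write
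\[
W(t+1)-W(t-1)=v(t)+y(t),
\]
where $v(t)$ is supported on $I_t$ and $y(t)$ on its complement. Since $J+R$ is Hermitian,
\begin{align}
\En(t)-\En(t-1)&=\re\langle v(t)+y(t),h(t)\rangle-H|W(t+1)|_1+H|W(t-1)|_1\nonumber\\
&\ge\sum_{i\in I_t}\bigl||h_i(t)|-H\bigr|+\frac H2|y(t)|^2.
\label{diss}
\end{align}
Indeed, a neuron that switches on contributes $|h_i(t)|-H$. One that switches off contributes at least $H-|h_i(t)|$. One that fires at both times contributes $|h_i(t)|\,|y_i(t)|^2/2$.

We also need the value of $\En$. Let $M=M(t)$ and $h=h(t)$. By Eq.~(\ref{dual}),
\begin{align*}
0&\le\sum_i\psi(x_i\cdot M)-\re\langle F(h),\Xi M\rangle+H|F(h)|_1\\
&\le\re\langle F(\Xi M)-F(h),\Xi M-h\rangle\lesssim N\alpha^2.
\end{align*}
The last step uses Eq.~(\ref{lip}) and the fact that there are $\tO(P)$ switches between $\Xi M$ and $h$. Thus
\begin{equation}
H|W(t+1)|_1=aN\Bigl[\re\langle M(t+1),M(t)\rangle-\tfrac12|M(t)|^2-U(M(t))\Bigr]+\tO(N\alpha^2).
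\label{activity}
\end{equation}
Substitute this, and the same formula at time $t-1$, into the definition of $\En(t)$. The quadratic terms combine to $aN|M(t)-M(t-1)|^2/2$. For $t>t_0$ we obtain
\begin{equation}
\En(t)=aN\bigl[U(M(t))+U(M(t-1))\bigr]-\re\langle W(t+1),DW(t)\rangle+\tO(N\beta^2).
\label{value}
\end{equation}
Finally, the subgradient inequality gives, for all $M$ and $M'$,
\begin{equation}
U(M')-U(M)\le\re\langle G(\Xi M')-M,\,M'-M\rangle-\tfrac12|M'-M|^2.
\label{subgrad}
\end{equation}

\section{Heavily Loaded Network}
\label{heavy}

In this section, we prove Theorem \ref{main}. We assume $P\ge\sqrt N$, so that $\beta\le2\alpha$, and put $t_1=t_0+2$. By Lemma \ref{uniform}(c) and Eq.~(\ref{near}), $|I_t|\lesssim P$ for $t\ge t_1$. Each lemma below holds whp, simultaneously for all cues and all $R$.

\subsection{Available Energy}

\begin{lemma}\label{budget}
We have $\sup_t\En(t)-\En(t_1-1)\lesssim N\alpha^{3/2}+\sqrt{N\ln N}$.
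\end{lemma}

\begin{proof}
Let $\bar U(\varphi)$ be the maximum of $U$ over the points of $\Omega$ with labels $\varphi$. Rotating the first $K$ columns of $\Xi$ shows that its law does not depend on $\varphi$. Let $u_N$ be a median.

Talagrand's inequality \cite{talagrand} states that a convex $\ell$-Lipschitz function of independent variables in the unit disc differs from its median by more than $r$ with probability at most $4e^{-cr^2/\ell^2}$. As a function of the entries of $\Xi$, $\bar U(\varphi)$ is convex and $C/\sqrt N$-Lipschitz. It is also $C$-Lipschitz in $\varphi$. A union bound over a grid gives
\[
\sup_\varphi|\bar U(\varphi)-u_N|\le C\sqrt{\ln N/N}\quad\text{whp}.
\]

Let $t\ge t_0$, let $M'\in\Omega$ have the labels $\varphi(t)$, and put $r=|M'-M(t)|$. Equations (\ref{contract}) and (\ref{near}) give $|G(\Xi M')-M(t)|\le r/3+\tO(\alpha)$. By Eq.~(\ref{subgrad}), $U(M')-U(M(t))\le\tO(\alpha)r-r^2/6\le\tO(\alpha^2)$. Hence
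\[
U(M(t))=u_N+\tO\bigl(\alpha^2+\sqrt{\ln N/N}\bigr).
\]

It remains to treat the diagonal term in Eq.~(\ref{value}). Whp $|D_{ii}-\alpha|\le C\sqrt{P\ln N}/N$ for all $i$. Lemma \ref{uniform} and Eq.~(\ref{lip}) give $|W(t+1)-W(t)|_1\lesssim P$ for $t>t_0$. So
\[
\re\langle W(t+1),DW(t)\rangle=\alpha|W(t+1)|_1+\tO\bigl(N\alpha^2+\sqrt{N\ln N}\bigr).
\]
By Eqs.~(\ref{activity}) and (\ref{near}), $H|W(t+1)|_1=aN(Km_*^2/2-u_N)+\tO(N\sqrt\alpha)$. Thus, for $t>t_0$, $\En(t)$ is constant up to the stated error.
\end{proof}

\subsection{Cost of Switching}

We use the following standard consequence of Bernstein's inequality and a net \cite{vershynin}. Let $Y_1,\dots,Y_n$ be independent, identically distributed, real or complex vectors in dimension $d$. Suppose that their subgaussian norm is bounded above, and their second moment matrix is bounded below, by positive constants. Then
\begin{equation}
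\sum_{j\le n}|Y_j\cdot u|^2\ge cn|u|^2\quad\text{for all }u,
\label{singular}
\end{equation}
except with probability $2e^{Cd-cn}$.

The next lemma is the central step. It says that neurons which switch close to the threshold cannot cancel one another's effect on the inactive patterns.

\begin{lemma}\label{cancel}
There is $\varepsilon=L^{-C}$ with the following property. Let $t\ge t_1$ and $s=|I_t|$. If $\sum_{i\in I_t}\bigl||h_i(t)|-H\bigr|\le\alpha s$, then $|(\Xi^*v(t))_\perp|\ge\varepsilon\sqrt{Ps}$.
\end{lemma}

\begin{proof}
Write $I=I_t$ and $v=v(t)$, so that $|v|^2=s$. For small $c_1$, we may apply Eq.~(\ref{singular}) to the last $P-K$ columns of $\Xi_I$ and take a union bound over all sets with $|I|\le c_1P/L$. This settles the case $s\le c_1P/L$.

Suppose now that $c_1P/L<s\lesssim P$. Then $\|\Xi_I\|\lesssim\sqrt s\lesssim\sqrt P$. The map $\Xi_I^*$ may have a kernel, so we must use the fact that the neurons in $I$ are near threshold.

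{\it A small set of candidate states.} By Lemma \ref{center}, $M(t)$ is within $\tO(\alpha)$ of $(m,Z^I(m))$, where $m\in\Net$ and $|m-M_\parallel(t)|\le\alpha^2$. Cover the ball of this radius by a fixed net of mesh $\alpha L^{-C}$. Translate the net by $Z^I(m)$, project it on $B$, and let $m$ range over $\Net$. We obtain a set $\Net_I\subset\Omega$ of at most $L^{C_1P}$ points. It is defined for every $I$ and depends only on the rows outside $I$.

If the exponent in the mesh is large enough, some $M'\in\Net_I$ satisfies $\|\Xi_I\|\,|M'-M(t)|\le\alpha\sqrt s$ and $|M'-M(t)|\le\alpha$. Since also $\alpha^2\sqrt N\le\alpha\sqrt s$, the hypothesis of the lemma gives
\begin{equation}
\sum_{i\in I}\bigl||x_i\cdot M'|-H\bigr|\le(3+1/a)\alpha s.
\label{evA}
\end{equation}

Define $\sigma_i,\hat\sigma_i,\tilde x_i,z_i$ for the point $M'$. For $i\in I$ we have $v_i=\kappa_iF(h_i)$, where $\kappa_i=\pm1$ and $h_i$ is whichever of $h_i(t)$ and $h_i(t-2)$ has modulus at least $H$. Thus $|v_i-\kappa_i\hat\sigma_i|\le2|h_i-\sigma_i|/H$. By Eq.~(\ref{near}), the vector $(v_i-\kappa_i\hat\sigma_i)_{i\in I}$ has norm $\tO(\sqrt{\alpha s})$. Its image under $\Xi_I^*$ has norm $\tO(\sqrt\alpha)\sqrt{Ps}$. So if the conclusion fails, then
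\begin{equation}
\Bigl|\sum_{i\in I}\kappa_i\tilde x_i\Bigr|\le2\varepsilon\sqrt{Ps}.
\label{evB}
\end{equation}
It suffices to show that whp no triple $(I,\kappa,M')$ with $|I|>c_1P/L$ and $M'\in\Net_I$ satisfies both Eqs.~(\ref{evA}) and (\ref{evB}). This statement no longer involves the dynamics.

{\it Probability of one triple.} Fix $I$ and $\kappa$, condition on the rows outside $I$, and fix $M'\in\Net_I$. Call the two events $\mathcal A$ and $\mathcal B$. The event $\mathcal B$ depends only on the $\tilde x_i$. By Markov's inequality and Lemma \ref{single}(a),
\[
\Pr[\mathcal A\mid\tilde x]\le e^{Cs}\prod_{i\in I}\E\bigl[e^{-||x_i\cdot M'|-H|/\alpha}\bigm|\tilde x_i\bigr]
\le e^{Cs}\prod_{i\in I}\bigl(C_0\alpha+\mathbf 1_{|z_i|>\eta}\bigr).
\]
Since $\Pr[|z_i|>\eta]\le\alpha^{10}$, the Cauchy--Schwarz inequality yields
\[
\Pr[\mathcal A\cap\mathcal B]\le(C\alpha)^s\Pr[\mathcal B]^{1/2}.
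\]
On $\mathcal B$, at least half of the $P-K$ independent components of $\sum\kappa_i\tilde x_i$ have modulus at most $4\varepsilon\sqrt s$. By the Berry--Esseen theorem for the real part, each does so with probability at most $C(\varepsilon+s^{-1/2})$. This is at most $C\varepsilon$ for large $N$, because $s\ge c_1\sqrt N/\ln N$. Hence $\Pr[\mathcal B]\le(C\varepsilon)^{P/4}$.

{\it Union bound.} The sum of $(C\alpha)^{|I|}$ over all $I$ and $\kappa$ is $(1+2C\alpha)^N\le e^{2CP}$. The total probability is therefore at most $e^{2CP}L^{C_1P}(C\varepsilon)^{P/8}$. None of these constants depends on $\varepsilon$. Taking $1/\varepsilon$ to be a large power of $L$ makes the total at most $e^{-P}$.
\end{proof}

We now show that the phases of the other neurons respond to the switches, and that this response dissipates energy.

\begin{lemma}\label{friction}
For $t\ge t_1$, we have $\alpha|I_t|\lesssim\En(t+1)-\En(t-1)$.
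\end{lemma}

\begin{proof}
Put $s=|I_t|$. By Eq.~(\ref{diss}), we may assume the hypothesis of Lemma \ref{cancel}. The vector $b=\Xi^*v(t)/aN$ then satisfies
\begin{equation}
|b_\perp|\ge\varepsilon\sqrt{Ps}/N,\qquad|b|\lesssim\sqrt{Ps}/N.
\label{kick}
\end{equation}
The change of the local field is
\[
\Delta:=h(t+1)-h(t-1)=\Xi b-Dv(t)+Rv(t)+(J+R)y(t).
\]
The last two terms together have norm at most $\alpha^2\sqrt s+C|y(t)|$.

Let $A$ be the set of neurons with $\xi_i^1\ne0$ and $\xi_i^2=\dots=\xi_i^K=0$. Whp $|A|\ge cN$. For $i\in A$, put $\omega_i=\xi_i^1e^{\ii\varphi_1(t)}$ and $x_i'=\overline{\xi_i^1}x_{i\perp}$. With $b'=e^{-\ii\varphi_1(t)}b$, we have
\[
\im(\bar\omega_i\,x_i\cdot b)=\im b'_1+\im(x'_i\cdot b'_\perp).
\]
Given $A$, the real vectors $(1,\re x'_i,\im x'_i)$ are independent, with second moment matrix $\mathrm{diag}(1,a/2,\dots,a/2)$. So Eq.~(\ref{singular}) gives, whp for all $b$ and all labels,
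\begin{equation}
\sum_{i\in A}\bigl(\im(\bar\omega_i\,x_i\cdot b)\bigr)^2\ge cN|b_\perp|^2.
\label{response}
\end{equation}

By Lemma \ref{slow}, $|M(t')-M^{\varphi(t)}|\lesssim\sqrt\alpha$ for $t-2\le t'\le t+1$. By Lemma \ref{uniform}(a), we can remove at most $8P$ neurons from $A$ so that the remaining ones satisfy $|h_i(t')-m_*\omega_i|\lesssim\sqrt\alpha$ at these four times. These neurons stay above threshold. In particular $v_i(t)=0$, and
\[
|y_i(t+1)|\ge\frac{\bigl|\im\bigl(\overline{F(h_i(t-1))}\,\Delta_i\bigr)\bigr|}{|h_i(t+1)|}
\ge\tfrac12|\im(\bar\omega_i\Delta_i)|-\tO(\sqrt\alpha)|\Delta_i|.
\]
The part of $\Xi b$ on the removed neurons has norm $\tO(\sqrt P)|b|$. Combining this with Eqs.~(\ref{response}) and (\ref{kick}), we find
\[
|y(t+1)|+C|y(t)|\ge\sqrt N\bigl(c|b_\perp|-\tO(\sqrt\alpha)|b|\bigr)-\alpha^2\sqrt s\ge c\varepsilon\sqrt{\alpha s}.
\]
Squaring and applying Eq.~(\ref{diss}) at times $t$ and $t+1$ proves the lemma.
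\end{proof}

\subsection{Permanence of the Labels}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{slow} gives all assertions except Eq.~(\ref{bound}). Sum Lemma \ref{friction} over $t$ and use Lemma \ref{budget}. The total number of switches that ever occur from time $t_1$ on satisfies
\[
S:=\sum_{t\ge t_1}|I_t|\lesssim N\Bigl(\sqrt\alpha+\frac{\sqrt{N\ln N}}P\Bigr)\lesssim N\Bigl(\sqrt\alpha+\frac{\sqrt N}P\Bigr).
\]
For the last step, note that $\ln N\le4L$ if $P\le N^{3/4}$, while otherwise $\sqrt{N\ln N}/P\le\sqrt\alpha$.

Let $\Gamma(\varphi)=\{i:|x_i\cdot M^\varphi|\ge H\}$. For each pair $k\ne l$, whp at least $cN$ neurons have $x_{i\parallel}$ supported exactly on $\{k,l\}$. Such a neuron belongs to $\Gamma(\varphi)$ if and only if $\arg(\xi_i^k/\xi_i^l)+\varphi_k-\varphi_l$ lies in a fixed arc. The length of this arc is strictly between $0$ and $2\pi$, since $0<H<2m_*$. The arc and its rotation by $u\in[-\pi,\pi]$ differ on a set of length at least $c|u|$. The Dvoretzky--Kiefer--Wolfowitz inequality for these uniform angles thus gives, whp for all $\varphi$ and $\varphi'$,
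\[
|\Gamma(\varphi)\mathbin\triangle\Gamma(\varphi')|\ge cN\dist(\varphi,\varphi')-C\sqrt{N\ln N}.
\]

For $t\ge t_1$, the set $\{i:|h_i(t)|\ge H\}$ differs from $\Gamma(\varphi(t))$ in $\tO(N\sqrt\alpha)$ places, by Lemma \ref{uniform}(c). If $t-t_1$ is even, it differs from the corresponding set at time $t_1$ in at most $S$ places. For such $t$,
\[
\dist(\varphi(t),\varphi(t_1))\lesssim S/N+\sqrt\alpha.
\]
The first $t_1$ steps, and one further step for the other parity, add $\tO(\sqrt\alpha)$. This proves Eq.~(\ref{bound}). All events used concern $\Xi$ alone and fail with probability $O(N^{-K-1})$. A union bound over the at most $N^K$ choices of patterns completes the proof.
\end{proof}

\section{Lightly Loaded Network}
\label{light}

In this section, $P\le\sqrt N/(\ln N)^C$ with $C$ large. Then $L$ is comparable to $\ln N$ and $\beta\le2N^{-1/2}$. We show that the fluctuations of the $K$ active patterns now determine the motion.

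\begin{proof}[Proof of Theorem \ref{drift}]
The number $u_*=\E U(M^\varphi)$ does not depend on $\varphi$. Put
\[
V_N(\varphi)=\sqrt N\,\bigl(U(M^\varphi)-u_*\bigr),\qquad f_N(\varphi)=\sqrt N\,T(M^\varphi).
\]
These are centered empirical processes of bounded functions of the vectors $x_{i\parallel}$. By Eq.~(\ref{dual}), increments of $V_N$ are line integrals of $m_*f_N$.

By Eq.~(\ref{lip}) and Lemma \ref{single}(a), the oscillation of one summand over a ball of radius $r$ in $\varphi$ has second moment $O(r)$. The $L^2$ bracketing numbers therefore grow only polynomially. A class with a finite bracketing integral satisfies the central limit theorem in the uniform norm, with a limit that is continuous for the $L^2$ distance \cite[Theorem 19.5]{vaart}. Hence $(V_N,f_N)$ converges in law to a continuous Gaussian pair $(V,f)$, and $\nabla V=m_*f$. The neurons that belong to exactly two active patterns give $f_1(\chi)$ a positive variance. So $\nabla V(\chi)\ne0$ almost surely.

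The torque $T(m,0)$ involves only the first $K$ patterns. We may thus apply Eq.~(\ref{tcont}) to the network that stores only those patterns, whose load is $K/N$. With Eq.~(\ref{near}), this gives
\[
|T(M_\parallel(t),0)-T(M^{\varphi(t)})|\lesssim\alpha^{1/4}N^{-1/2}\qquad(t\ge t_0).
\]
This error is $o(N^{-1/2})$. So is the error in Eq.~(\ref{force}), because $\sqrt{\alpha\beta}\le N^{-1/2}(2P/\sqrt N)^{1/2}$. By Eq.~(\ref{step}), whp and uniformly in $t\ge t_0$,
\[
\varphi(t+1)-\varphi(t)=N^{-1/2}\bigl[m_*^{-1}f_N(\varphi(t))+o(1)\bigr].
\]
The first $t_0$ steps move the labels by $o(1)$. Since $\sup|f_N|$ is tight, so are the rescaled paths. Sum the last equation and pass to a subsequence on which the path converges jointly with $(V_N,f_N)$. This gives Eq.~(\ref{ode}).

Every solution of Eq.~(\ref{ode}) satisfies
\[
V(\varphi(1))-V(\chi)=m_*^{-2}\int_0^1|\nabla V(\varphi(\tau))|^2d\tau\ge\rho(V)>0.
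\]
The number $\rho(V)$ can be chosen independently of the solution. Indeed, the speed is bounded, and $|\nabla V|\ge|\nabla V(\chi)|/2$ on a ball around $\chi$.

It remains to show that this gain is never given back. For $t>t_0$, the points $M(t)$ and $M(t-1)$ are within $\tO(\sqrt\alpha)$ of $M^{\varphi(t)}$. All three points satisfy $|G(\Xi M)-M|\lesssim\sqrt\alpha$. Applying Eq.~(\ref{subgrad}) in both directions shows that their values of $U$ differ by $\tO(\alpha)$. The diagonal term in Eq.~(\ref{value}) is $O(P)$. Therefore
\[
\En(t)=2aNu_*+2a\sqrt N\,V_N(\varphi(t))+\tO(P),
\]
and the error is $o(\sqrt N)$. Since $\En$ is nondecreasing,
\[
\inf_{t\ge\sqrt N}V_N(\varphi(t))\ge V_N(\varphi(\lfloor\sqrt N\rfloor))-o(1).
\]
The upper limit of the probability that $\inf_{t\ge\sqrt N}\dist(\varphi(t),\chi)\le\epsilon$ is thus at most
\[
\Pr\Bigl[\sup_{\dist(\varphi,\chi)\le\epsilon}V(\varphi)-V(\chi)\ge\rho(V)\Bigr].
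\]
The field $V$ is continuous and invariant under a common rotation of the labels. So this probability tends to zero with $\epsilon$, which proves Eq.~(\ref{noreturn}).
\end{proof}

\section{Conclusion}

We have studied the simultaneous recall of a fixed number of phase patterns in the noiseless Hebbian oscillator network, at small fixed activity and small load. We have proved the following:
\begin{itemize}
\item If the number of stored patterns is below $\sqrt N$ by a power of $\ln N$, the patterns remain active, but their relative phases drift away in a time of order $\sqrt N$.
\item If it is above $\sqrt N$ by a power of $\ln N$ and is $o(N)$, all relative phases are kept for all time with vanishing error.
\item At a small fixed load $\alpha$, they are kept to within $\alpha^{1/2-o(1)}$. This survives every Hermitian perturbation of the synapses of norm at most $\alpha^2$.
\end{itemize}
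In this sense, the binding by phase proposed in \cite{nomura} works in the model of that paper, and the memories that are not being recalled are what make it permanent.

Several questions remain open. We have not resolved the logarithmic window around $\sqrt N$. The constant $\alpha_0$ is not explicit, and we do not claim that it reaches the storage capacity. We do not know whether the error at fixed $\alpha$ tends to zero as $N\to\infty$. Finally, our proof uses a Lyapunov function, so noisy updating and non-Hermitian synapses will need other methods.

\end{document}
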